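# WORST-CASE RATE OF VARIATIONALLY-DERIVED LIMITED-MEMORY METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the limited-memory method VAR2 of Vlček and Lukšan, with their recommended correction parameter and a safeguarded shift, has the worst-case rate $1-\Theta(1/\kappa)$ of steepest descent for every memory size $m$. Here $\kappa$ is the condition number of a uniformly convex function, and the line search satisfies the Wolfe conditions. For $m=1$, this rate occurs with exact line searches from the identity matrix, already on quadratics in three variables. For $m\ge2$, it occurs asymptotically on nearly quadratic functions, with finitely many slightly inexact searches, for every product-form update. The matching upper bound for VAR2 has a rate independent of memory and dimension.

## 1. Introduction

Variable metric (VM) methods minimize $f:\mathcal R^N\to\mathcal R$ by steps $x_{k+1}=x_k+t_kd_k$, $t_k>0$. We write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and consider iterations with

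$$d_k=-H_kg_k,\qquad f_{k+1}-f_k\le\varepsilon_1t_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\varepsilon_2g_k^Td_k, \tag{1}$$

where $H_k$ is symmetric positive definite, $0<\varepsilon_1<1/2$ and $\varepsilon_1<\varepsilon_2<1$. Throughout, $\underline GI\preceq\nabla^2f\preceq\overline GI$ with $\underline G>0$, $\kappa=\overline G/\underline G$ and $f^\star=\min f$.

Vlček and Lukšan [10], [11] derived the shifted limited-memory methods VAR1 and VAR2 from a least-change principle. They proved that $\liminf|g_k|=0$, and observed that efficiency depends strongly on a correction parameter $\varrho$. We ask how fast a rate can replace this qualitative conclusion.

For the BFGS method under (1), Jin, Jiang and Mokhtari [4] obtained the rate $1-c/\kappa$. The classical bound for limited-memory BFGS [7] deteriorates with memory and dimension. With exact line searches, both methods terminate on quadratics within $N$ steps, see [5]. Vlček and Lukšan later designed different updates that have this property [12]. We know of no sharp rate for the methods of [10].

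We prove three results. The first two cover the rule for $\varrho$ that is used with VAR2 in [10]. For a constant shift parameter, they also cover every constant $\varrho\in(0,1)$ but one.

- With one stored column and exact line searches, a single outlying eigenvalue of a quadratic forces the rate $1-O(1/\kappa)$. This holds from $H_1=I$, for every fixed initial gradient outside an explicit null set, once $\kappa$ is large (Theorem 3.1).
- No memory size and no product-form update avoids this rate in the worst case. The examples are nearly quadratic, and finitely many of their line searches are slightly inexact (Theorem 4.1).
- Under the safeguards on the shift used in [10], VAR2 always attains the rate $1-c/\kappa$, with $c$ independent of memory and dimension (Theorem 5.1).

The closest lower bounds concern conjugate gradients. Crowder and Wolfe [2] and Powell [8] showed that they can converge only linearly on a quadratic if the first direction is not the negative gradient. Das Gupta et al. [3] computed slow nonquadratic examples. The mechanism of Theorem 3.1 resembles the behaviour in [2] and the jamming described by Powell [9], but here it arises on a quadratic from the ordinary start.

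## 2. Limited-memory methods

We often drop the index $k$ and write $+$ for $k+1$. The methods of [10] use $H=\zeta I+A$ with $A=UU^T$. We denote

$$B=H^{-1},\qquad a=y^THy,\qquad \hat a=y^Ty,\qquad b=s^Ty,$$

$$\zeta_+=\mu b/\hat a,\qquad \tilde s=s-\zeta_+y,\qquad \tilde b=\tilde s^Ty=(1-\mu)b,\qquad V=I-\tilde sy^T/\tilde b .$$

Every update satisfies $A_+y=\varrho\tilde s$. The *standard start* consists of $\zeta_1=1$, $A_1=0$ and $m$ shifted BFGS updates

$$A_+=VAV^T+\varrho\tilde s\tilde s^T/\tilde b, \tag{2}$$

each of which adds a column to $U$. A *product-form method* then continues with $U_+=TU$, where $T$ is any matrix for which $A_+y=\varrho\tilde s$. All four limited-memory methods of [10] are of this kind.

With $\vartheta^2=\varrho\tilde b/(s^TBABs)$ and $\vartheta y^TABs\le0$, method VAR1 is

$$U_+=U-\frac{(\varrho\tilde s-\vartheta ABs)(y-\vartheta Bs)^TU}{\varrho\tilde b-\vartheta y^TABs}. \tag{3}$$

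Method VAR2 can be written as $U_+=VU(I-zz^T)\pm(\varrho/\tilde b)^{1/2}\tilde sz^T$, where $z=U^Tg/|U^Tg|$. Equivalently,

$$A_+=VA'V^T+\varrho\tilde s\tilde s^T/\tilde b,\qquad A'=A-\frac{Agg^TA}{g^TAg}. \tag{4}$$

Both formulas require $Ag\ne0$, which will hold in our examples.

A product-form update cannot increase the rank. Hence, if $U$ has rank one, the condition $A_+y=\varrho\tilde s$ forces

$$A_+=\varrho\tilde s\tilde s^T/\tilde b. \tag{5}$$

In particular, all these methods coincide for $m=1$.

**Assumption 2.1.** *For all $k$, $0<\underline\mu\le\mu_k\le\overline\mu<1$ and $0<\varrho_k\le\overline\varrho$.*

**Assumption 2.2.** *We have $\varrho_k<1$. With*

$$\varphi_k=\frac{\varrho_k}{(1-\mu_k)(1-\varrho_k)},$$

*one of the following holds throughout:*

*(a) $\varrho_k=\zeta_k/(\zeta_k+\zeta_{k+1})$, that is, $\varphi_k=\zeta_k/((1-\mu_k)\zeta_{k+1})$;*

*(b) $\varphi_k$ lies in a fixed compact subset of $(1,\infty)$;*

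*(c) $\varphi_k$ lies in a fixed compact subset of $(0,1)$.*

Rule (a) is the choice $\varrho^{(3)}$ of [10]. For constant parameters, (b) and (c) cover all $\varrho\in(0,1)$ except $(1-\mu)/(2-\mu)$.

## 3. Methods with one column

Let $N\ge3$. Fix a symmetric positive definite matrix $D$ of order $N-1$ with $\|D\|\le1$, and put

$$f(x)=\tfrac12x^TGx,\qquad G=\operatorname{diag}(\delta D,1),\qquad 0<\delta<1. \tag{6}$$

Thus $\kappa$ is a constant multiple of $1/\delta$. We split the gradient as $g_k=(p_k,\xi_k)$, with $\xi_k\in\mathcal R$.

**Theorem 3.1.** *Fix $g_1=(p_1,\xi_1)$ such that $\xi_1\neq0$ and $p_1,Dp_1$ are linearly independent. Apply update (5) for all $k\ge1$ to function (6), with $x_1=G^{-1}g_1$, $H_1=\zeta_1I=I$ and exact line searches. Let Assumptions 2.1 and 2.2 hold. Then there are $c,C,\delta_0>0$, depending only on $D$, $g_1$ and the parameter bounds, such that for $\delta\le\delta_0$*

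$$f_k\ge c\,(1-C\delta)^kf_1\quad(k\ge1),\qquad f_{k+1}\ge(1-C\delta)f_k\quad(k>\lceil\log^2\delta\rceil).$$

*More generally, $H_1$ may be any matrix for which $\zeta_1\in[1/M,M]$ and $d_1$ is parallel to $(\chi p_1,\xi_1)$ with $\chi\in[1/M,M]$. The constants then also depend on $M$.*

For $N=3$, the BFGS and conjugate gradient methods solve this problem in three steps. The proof shows that method (5) never removes the last gradient component. This component changes sign in every iteration and eventually stays comparable to $|p_k|$, so each step removes only a fraction $O(\delta)$ of $f$.

### 3.1. Analysis of one iteration

We will see that $s_k$ is parallel to a vector $(u_k,1)$. Put $v_k=(\delta u_k^TDu_k)^{1/2}$. Exactness of the line search means that $\xi_{k+1}=-u_k^Tp_{k+1}$.

In the next lemma, $u,v,\mu,\varrho,\varphi$ have index $k$, while $p,\xi,\zeta$ have index $k+1$. The subscript $+$ raises either index by one, and $\simeq$ denotes equality up to $O(\sqrt\delta)$.

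**Lemma 3.1.** *Suppose that $v\le\bar v$, $1/\bar\varphi\le\varphi\le\bar\varphi$, $\xi\ne0$ and $|p|\le\bar r|\xi|$, where the bounds are fixed. For small $\delta$, we have $A_{k+1}g_{k+1}\ne0$, the vector $u_+$ is defined, and*

$$u_+=-\alpha(I-\delta\zeta D)u+\alpha'p/\xi,\qquad \xi_+=-\beta\xi-\beta'|p|^2/\xi, \tag{7}$$

$$\alpha\simeq\frac{\varphi}{1+(1+\varphi)v^2},\qquad \beta\simeq\frac{\varphi}{1+(1+\varphi)^2v^2},\qquad v_+\simeq\alpha v, \tag{8}$$

$$|p_+-p|=O(\sqrt\delta\,v_+|\xi|). \tag{9}$$

*The numbers $\alpha,\alpha',\beta,\beta'$ lie between positive constants that depend only on $\bar v$ and $\bar\varphi$.*

*Proof.* The update is unchanged by a common scaling of $s_k$ and $y_k$, so take $s_k=(u,1)$ and $y_k=(\delta Du,1)$. Since $|\delta Du|\le\sqrt\delta\,v$,

$$b=1+v^2,\qquad \zeta\simeq\mu b,\qquad y_k^Tg_{k+1}/\xi\simeq1 .$$

Moreover, $\tilde s^Tg_{k+1}=-\zeta y_k^Tg_{k+1}\ne0$. Therefore

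$$-d_{k+1}/\zeta=(p,\xi)-\gamma\big((I-\delta\zeta D)u,\ 1-\zeta\big),\qquad \frac\gamma\xi\simeq\frac{\varrho}{(1-\mu)b}=\frac{(1-\varrho)\varphi}{b}.$$

Because $\varrho\mu/(1-\mu)=(1-\varrho)\varphi-\varrho$, the last component of this vector satisfies

$$\frac{\xi-\gamma(1-\zeta)}{\xi}\simeq\frac{(1-\varrho)(1+(1+\varphi)v^2)}{1+v^2}.$$

The right-hand side is bounded away from zero, since $\varrho/(1-\varrho)\le\bar\varphi$. Let $\alpha'$ be the reciprocal of the left-hand side. Dividing by the last component gives the formulas for $u_+$ and $\alpha$, and hence for $v_+$.

The next step is $(\xi_+-\xi)(u_+,1)$, which is exact when

$$\xi_+=\frac{v_+^2\xi-u_+^Tp}{1+v_+^2}.$$

Here $u_+^Tp=\alpha\xi(1+O(\sqrt\delta))+\alpha'|p|^2/\xi$. This gives (7) with $\beta\simeq(\alpha-v_+^2)/(1+v_+^2)$ and $\beta'=\alpha'/(1+v_+^2)$. Direct expansion shows that

$$1+v_+^2\simeq\frac{(1+v^2)(1+(1+\varphi)^2v^2)}{(1+(1+\varphi)v^2)^2},\qquad \alpha-v_+^2\simeq\frac{\varphi(1+v^2)}{(1+(1+\varphi)v^2)^2}, \tag{10}$$

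which proves the formula for $\beta$. The bounds on the four coefficients follow from their expressions. Finally, $p_+-p=(\xi_+-\xi)\delta Du_+$ and $|\xi_+|=O(|\xi|)$ give (9). ∎

**Lemma 3.2.** *In the setting of Theorem 3.1, the hypotheses of Lemma 3.1 hold for all $k$, with bounds independent of small $\delta$. Moreover, $\zeta_k$ is bounded above and away from zero.*

*Proof.* Initially,

$$u_1=\chi p_1/\xi_1,\quad v_1=O(\sqrt\delta),\quad p_2=p_1+O(\delta),\quad \xi_2=-\chi|p_1|^2/\xi_1+O(\delta).$$

We also have $\underline\mu\le\zeta_{j+1}\le1+v_j^2$. Thus a bound $\bar v$ determines bounds for $\zeta_j$ and a bound $\bar\varphi$. We choose $\bar v$, $\bar\varphi$, $\bar r$ and $\delta_0$ in this order, and use induction on $k$.

By (7), $|\xi_+|\ge2\sqrt{\beta\beta'}\,|p|$ and $|\xi_+|\ge\beta|\xi|$. Hence (9) gives

$$|p_+|/|\xi_+|\le1/(2\sqrt{\beta\beta'})+O(\sqrt\delta).$$

The first term is bounded independently of $\bar r$, so a sufficiently large $\bar r$ is preserved.

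It remains to bound $v_{k+1}$. In cases (b) and (c), (8) gives $v_{k+1}\le\varphi_k/2+O(\sqrt\delta)$, which suffices.

In case (a), take $\bar v=3/(\underline\mu(1-\overline\mu)^2)$. By (8), $v_2,v_3=O(\sqrt\delta)$, and for $j\le k$

$$v_jv_{j+1}\le1+O(\sqrt\delta),\qquad \zeta_{j+1}v_{j+1}\le\frac{\zeta_jv_j}{(1-\overline\mu)(1+v_j^2)}+O(\sqrt\delta).$$

Let $k\ge3$. By the first inequality, one of $v_{k-2},v_{k-1}$ is at most $2$. Hence one of $\zeta_{k-1},\zeta_k$ is at most $5$. Applying the second inequality once or twice, with $v/(1+v^2)\le1/2$, we get $\zeta_{k+1}v_{k+1}\le3/(1-\overline\mu)^2$. Thus $v_{k+1}\le\bar v$. ∎

### 3.2. Proof of Theorem 3.1

Since $f_k\le f_1=O(1/\delta)$ and $f_k\ge|p_k|^2/(2\delta)+\xi_k^2/2$, we always have

$$|p_k|=O(1),\qquad |\xi_k|=O(\delta^{-1/2}). \tag{11}$$

We first treat cases (a) and (b). Put $w_k=\zeta_k$ in case (a) and $w_k=1$ in case (b). In both cases, $\varphi_kw_{k+1}/w_k$ is bounded below by a constant greater than one. By (8), there are constants $v_*>0$ and $\gamma_1>1$ such that

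$$v_k\le v_*\quad\Longrightarrow\quad \min(\alpha_k,\beta_k)\,w_{k+1}\ge\gamma_1w_k. \tag{12}$$

Let $n=\lceil\log^2\delta\rceil$.

*Step 1: initial growth.* Let $k_1$ be the first index with $v_k\ge\delta^{1/4}$. Up to this index, $w_k|\xi_{k+1}|$ grows geometrically, by (7) and (12). So (11) gives $k_1=O(|\log\delta|)$.

For $k<k_1$, we have $|\xi_{k+1}|\le|u_k||p_{k+1}|=O(\delta^{-1/4})$ and $v_{k+1}=O(\delta^{1/4})$. By (9), $p_k=p_1+O(n\sqrt\delta)$ for $k\le k_1$.

The signs of $\xi_k$ alternate. Thus the vectors $\bar u_k=-\operatorname{sgn}(\xi_{k+1})u_k$ satisfy

$$\bar u_1=\chi p_1/|\xi_1|,\qquad \bar u_{k+1}=\alpha_k(I-\delta\zeta_{k+1}D)\bar u_k+\alpha_k'p_{k+1}/|\xi_{k+1}|. \tag{13}$$

For $k\le k_1$, the vector $\bar u_k$ is therefore a positive combination of vectors $p_1+O(n\sqrt\delta)$. Its angle with $p_1$ is $O(n\sqrt\delta)$.

*Step 2: $v_k$ moves away from zero.* Suppose that $w_kv_k\ge(\inf_jw_j)\delta^{1/4}$, as holds for $k=k_1$. If $v_k\le v_*$, then (8) and (12) give $w_{k+1}v_{k+1}\ge\sqrt{\gamma_1}\,w_kv_k$. If $v_k>v_*$, then (8) bounds $w_{k+1}v_{k+1}$ below by a positive constant.

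By induction, there are $\underline v>0$ and $k_2=O(|\log\delta|)$ such that

$$v_k\ge\underline v\,\delta^{1/4}\quad(k\ge k_1),\qquad v_k\ge\underline v\quad(k\ge k_2).$$

*Step 3: the first $n$ iterations leave $p$ large.* For $k\ge k_1$, we have $|u_k|\ge\underline v\,\delta^{-1/4}$. By (13), the direction of $\bar u_k$ then turns by $O(\delta^{1/4})$ per iteration. Hence its angle with $p_1$ is $O(n\delta^{1/4})$ for all $k\le n$.

Let $q\ne0$ be the component of $p_1$ orthogonal to $Dp_1$. The vector $p_{k+1}-p_k$ is parallel to $Du_k$ and has length $O(1)$. So $q^T(p_{k+1}-p_k)=O(n\delta^{1/4})$ for $k\le n$. Summing, and using $n^2\delta^{1/4}\to0$, we obtain

$$|p_{n+1}|\ge|q|/2,\qquad f_{n+1}\ge cf_1. \tag{14}$$

*Step 4: the iterates are trapped.* Put $E_k=|\xi_{k+1}|\sqrt{1+v_k^2}/v_k$. For $k\ge k_2$, formulas (8) and (10) give

$$\beta_k\,\frac{\sqrt{1+v_{k+1}^2}}{v_{k+1}}\,\frac{v_k}{\sqrt{1+v_k^2}}\simeq\frac1{\sqrt{1+(1+\varphi_k)^2v_k^2}}\le\frac1{\sqrt{1+\underline v^2}}.$$

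Together with (7) and $|p_{k+1}|\le\bar r|\xi_{k+1}|$, this yields

$$E_{k+1}\le\gamma_2E_k+C_1|p_{k+1}| \tag{15}$$

with constants $\gamma_2<1$ and $C_1$. By (11), $E_n=O(\gamma_2^{\,n-k_2}\delta^{-1/2}+1)=O(1)$. By (14), we can therefore fix $C_2\ge2C_1/(1-\gamma_2)$ such that

$$E_k\le C_2|p_{k+1}| \tag{16}$$

holds for $k=n$.

If (16) holds for some $k\ge n$, then (9) gives $|p_{k+2}|\ge(1-O(\sqrt\delta))|p_{k+1}|$. Hence

$$E_{k+1}\le\tfrac12(1+\gamma_2)C_2|p_{k+1}|\le C_2|p_{k+2}|.$$

Thus (16) holds for all $k\ge n$. For $k>n$, it follows that $|\xi_k|+|\xi_{k+1}|=O(|p_k|)$, and so

$$f_k-f_{k+1}=\tfrac12(\xi_{k+1}-\xi_k)^2(1+v_k^2)=O(|p_k|^2)=O(\delta f_k).$$

With (14) and the monotonicity of $f_k$, this proves both assertions.

In case (c), (8) gives $\beta_k\le\gamma_2<1$ for all $k$. Then (15) holds with $E_k=|\xi_{k+1}|$, and (16) holds for $k=1$. Since $f_2\ge cf_1$, the same induction applies with $n=1$. ∎

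## 4. Methods with several columns

**Theorem 4.1.** *Let $m\ge2$ and $0<\sigma\le1/2$. Use the standard start with $\varrho_k=1$ for $k\le m$. Let Assumption 2.1 hold, and let Assumption 2.2 hold for $k>m$. Consider either*

*(i) any product-form method, with $N=3$; or*

*(ii) VAR1 or VAR2, with $N=m+2$, where $\mu_1,\dots,\mu_m$ are continuous functions of the steps and gradients.*

*There are $C$ and $\kappa_0$, depending only on the parameter bounds, with the following property. For each $\kappa\ge\kappa_0$, there exist a symmetric positive definite matrix $G$ of condition number $\kappa$, a function $f\in C^\infty$ with*

$$(1-\sigma)G\preceq\nabla^2f\preceq(1+\sigma)G,$$

*and a run of the method such that*

$$f_{k+1}-f^\star\ge(1-C/\kappa)(f_k-f^\star)>0\qquad\text{for all large }k.$$

*All line searches satisfy $|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|$, and they are exact for $k>m+1$. In case (ii), $U_k$ has full rank $m$ for all $k>m$.*

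These steps satisfy (1) when $\sigma$ is small, because the bounds on the Hessian and on the slope imply

$$f-f_+\ge\Big(1-\frac{(1+\sigma)^2}{2(1-\sigma)}\Big)|g^Ts|.$$

*Proof.* Let $D=\operatorname{diag}(1,1/2)$ and $g^\circ=e_1+e_2+e_3$, where $e_j$ are the coordinate vectors. We fix a small $\delta$ and lead the method to an initial state of Theorem 3.1. The symbol $o(\cdot)$ refers to a further parameter $\tau\to0$.

In each case we prescribe iterates $x_1,\dots,x_{n+1}$ and their gradients. The last point is bounded and satisfies $g_{n+1}=Gx_{n+1}$. For $k\le n$, the norm $|x_k|$ has order $\tau^{k-n-1}$, and $g_k-Gx_k=o(|x_k|)$.

Such data are realized by local corrections of a quadratic, a standard device used also in [6]. Let $\psi$ be smooth, equal to one near zero, and supported in the ball of radius $1/2$. Put

$$f(x)=\tfrac12x^TGx+\sum_{k\le n}\psi\Big(\frac{x-x_k}{|x_k|}\Big)(g_k-Gx_k)^T(x-x_k).$$

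For small $\tau$, the corrections have disjoint supports, and their Hessians are $o(1)$. They vanish near the level set of the quadratic determined by $x_{n+1}$. So $f$ has the prescribed gradients and the required Hessian bounds, and all later exact searches are those for the quadratic.

*(i)* Take $G=\operatorname{diag}(\delta D,1)$ and $n=m+1$. Put

$$x_{n+1}=G^{-1}g^\circ,\qquad g_k=\tau^{k-n-1}e_3,\qquad x_k=x_{n+1}+g_k\quad(k\le n).$$

For $k\le m$, the vectors $s_k=y_k$ are parallel to $e_3$. Thus $A_k$ is a multiple of $e_3e_3^T$ for $k\le n$, and the prescribed steps have the directions $d_k$. The relative line search errors equal $\tau$.

The matrix $U_{m+1}$ has rank one, so all further updates are given by (5). In step $n$, the vector $\tilde s$ lies in $\operatorname{span}(e_1+e_2,e_3)$. Also $\zeta_+=\mu+o(1)$ and $A_+=\varrho(1-\mu)e_3e_3^T+o(1)$. Hence $d_{n+1}$ is parallel to $\chi(e_1+e_2)+e_3$ with $\underline\mu/2\le\chi\le2$, and Theorem 3.1 applies.

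*(ii)* Let $\Lambda=2/(1-\overline\mu)$, $G_0=\operatorname{diag}(\delta D,1,\Lambda I_{m-1})$ and $n=m$. Put

$$g_k=\tau^{k-m-1}e_{k+2}\quad(k\le m),\qquad g_{m+1}=h,\qquad |h-g^\circ|\le1.$$

Let $s_k$ be the positive multiple of $d_k$ of length $|G_0^{-1}g_k|$. Induction with (2) gives, uniformly in $h$,

$$s_k=-G_0^{-1}g_k+o(|g_k|),\qquad y_k=-g_k+o(|g_k|),$$

$$A_{k+1}=\sum_{j\le k}\frac{1-\mu_j}{(G_0)_{j+2,j+2}}\,e_{j+2}e_{j+2}^T+o(1).$$

The relative line search errors are $o(1)$.

The spectrum of $A_{m+1}$ consists of three separated groups. One eigenvalue is at least $1-\overline\mu-o(1)$. Another $m-1$ are bounded away from zero and are at most $(1-\overline\mu)/2+o(1)$. The remaining two are zero, since the rank is at most $m$.

The corresponding spectral projectors $P_i(h)$ are continuous in $h$. They tend uniformly to the projectors $P_i^0$ onto $\operatorname{span}(e_3)$, $\operatorname{span}(e_4,\dots,e_N)$ and $\operatorname{span}(e_1,e_2)$, respectively. Let $Q(h)$ be the orthogonal polar factor of $\sum_iP_iP_i^0$. Then $Q$ is continuous, $QP_i^0=P_iQ$, and $Q=I+o(1)$. By Brouwer's theorem, we can choose $h$ with $h=Q(h)g^\circ$. Put

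$$G=QG_0Q^T,\qquad x_{m+1}=G^{-1}h,\qquad x_k=x_{k+1}-s_k\quad(k\le m).$$

These data have the properties required above.

Use the basis $Qe_1,\dots,Qe_N$. The matrices $G$ and $A_{m+1}$ are block diagonal, with blocks of orders $3$ and $m-1$. The first block of $A_{m+1}$ is a positive multiple of $e_3e_3^T$, the second is nonsingular, and the gradient is $g^\circ$.

By (3) and (4), all later steps and gradients lie in the first three coordinates. The second block of $A$ never changes, and the first has rank one and follows (5). Since $\zeta_{m+1}=\mu_m/\Lambda+o(1)$, Theorem 3.1 applies with $M=4\Lambda/\underline\mu$.

In both cases, the condition number of $G$ is a constant multiple of $1/\delta$. ∎

## 5. Global convergence rate of VAR2

**Theorem 5.1.** *Consider VAR2 with any $m\ge1$, the standard start and a line search satisfying (1). Let $A_kg_k\ne0$ for $k>m$, so that the method is defined. Let Assumption 2.1 hold. Suppose that, for a fixed $\mu_0<1/2$, each iteration satisfies $\mu\le\mu_0$ or $\mu^2\le\zeta\hat a/a$. Then*

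$$f_{k+1}-f^\star\le\exp\Big(-\frac{c_1\,(k-c_2m\log(2\kappa))}{\kappa}\Big)(f_1-f^\star),$$

*where $c_1,c_2>0$ depend only on $\varepsilon_1,\varepsilon_2,\underline\mu,\overline\mu,\mu_0$ and $\overline\varrho$.*

The condition on $\mu$ in Theorem 3.2 of [10] is covered by taking $\mu_0=\underline\mu<1/2$.

Determinant estimates are classical in this subject, see [1]. Our proof uses a weighted sum of two determinants, one for $A$ and one for $A'$. Put $\underline\zeta=\underline\mu/\overline G$, and write $\Delta(R)=\det(I+R/\underline\zeta)\ge1$ for $R\succeq0$. Since $1/\overline G\le b/\hat a\le1/\underline G$,

$$\underline\zeta\hat a\le b,\qquad 1\le\zeta_+/\underline\zeta\le\kappa/\underline\mu. \tag{17}$$

**Lemma 5.1.** *Let $R\succeq0$, $A_+=VRV^T+\varrho\tilde s\tilde s^T/\tilde b$ and $\omega\ge s^T(\underline\zeta I+R)^{-1}s/b$. Put*

$$\Gamma=\omega+\Big(\frac{\mu+2\sqrt\omega}{1-\mu}\Big)^2+\frac{\varrho\omega}{1-\mu}.$$

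*Then*

$$\Delta(A_+)\le\Big[\Gamma+\frac{2\varrho}{1-\mu}\big(\omega+\zeta_+/\underline\zeta\big)\Big]\Delta(R). \tag{18}$$

*If also $Rg=0$ and $A_+g_+\ne0$, then $\Delta(A_+')\le\Gamma\Delta(R)$.*

*Proof.* Let $r=Ry/\sqrt{y^TRy}$, or $r=0$ if $Ry=0$. Put $S=R-rr^T\succeq0$. Then $Sy=0$ and

$$A_+=S+(Vr)(Vr)^T+\varrho\tilde s\tilde s^T/\tilde b. \tag{19}$$

In this proof, $\|x\|^2=x^T(\underline\zeta I+S)^{-1}x$. Thus $\Delta(R)=(1+\|r\|^2)\Delta(S)$.

The vector $y$ is an eigenvector of $\underline\zeta I+S$. Hence the Euclidean projector $P$ onto $y^\perp$ is also orthogonal for this norm. The vector $\tilde s$ is obtained from $s$ by shrinking its component along $y$, so $\|\tilde s\|\le\|s\|$. By (17),

$$|y^Tx|\le\sqrt b\,\|x\|\qquad\text{for all }x. \tag{20}$$

Write $s=\lambda r+s^\circ$, where $\lambda=r^T(\underline\zeta I+R)^{-1}s$. Then

$$\lambda^2+\|s^\circ\|^2=s^T(\underline\zeta I+R)^{-1}s\le\omega b.$$

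By (20) and the Schwarz inequality,

$$b\le\|s\|^2\le\omega b\,(1+\|r\|^2). \tag{21}$$

Since $y^TVr=0$ and $\lambda y^Tr=b-y^Ts^\circ$, we have

$$\tilde b\,Vr=P\big[\tilde b\,r-(y^Tr)s\big]=P\big[(y^Ts^\circ-\mu b)r-(y^Tr)s^\circ\big].$$

So (20) gives $\|Vr\|\le(\mu+2\sqrt\omega)\|r\|/(1-\mu)$. Combining this with (21), we obtain

$$J:=1+\|Vr\|^2+\varrho\|\tilde s\|^2/\tilde b\le\Gamma(1+\|r\|^2).$$

By (19), $\Delta(A_+)/\Delta(S)=J+(\varrho/\tilde b)\operatorname{Gram}(Vr,\tilde s)$, where Gram is the Gram determinant for our norm. It is unchanged when a multiple of one argument is added to the other. Thus

$$\operatorname{Gram}(Vr,\tilde s)=\operatorname{Gram}(r,s^\circ-\zeta_+y)\le2b\,\|r\|^2(\omega+\zeta_+/\underline\zeta),$$

which proves (18).

If $Rg=0$, then $Sg=0$, and so $Sg_+=0$. By (4) and (19), the matrix $A'_+-S$ is then positive semidefinite, has rank at most one, and is dominated by $A_+-S$. Therefore $\Delta(A_+')\le J\Delta(S)\le\Gamma\Delta(R)$. ∎

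*Proof of Theorem 5.1.* Below, $C$ denotes constants that depend only on the listed parameters. Put $\pi=\zeta s^TBs/(\underline\zeta b)$. Since $s^TBs=-tg^Ts$, the last condition in (1) gives $s^TBs/b\le t/(1-\varepsilon_2)$. Hence

$$f-f_+\ge\varepsilon_1t\zeta|g|^2\ge\frac{2\varepsilon_1(1-\varepsilon_2)\underline\mu}{\kappa}\,\pi\,(f-f^\star). \tag{22}$$

It remains to bound $\sum\pi_i$ from below.

We will apply Lemma 5.1 with $\omega\ge\pi$. If $\mu^2\le\zeta\hat a/a$, then $b^2\le a\,s^TBs$ and (17) give $\mu^2\le\pi\le\omega$. In every iteration, therefore,

$$\frac{\mu}{1-\mu}\le\frac{\mu_0}{1-\mu_0}+C\sqrt\omega.$$

As $\mu_0<1/2$, it follows that $\Gamma\le\gamma+C\omega$ with a constant $\gamma<1$.

For $k\le m$, we have $H\preceq(\zeta/\underline\zeta)(\underline\zeta I+A)$. So we may take $R=A$ and $\omega=\pi$. By (17) and (18),

$$\Delta(A_{k+1})\le C\kappa\,e^{\pi_k}\Delta(A_k). \tag{23}$$

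For $k>m$, take $R=A'$ and put $X=\Delta(A)/\Delta(A')$. Since $A-A'$ has rank one, $A-A'\preceq(X-1)(\underline\zeta I+A')$. Consequently,

$$H\preceq(\zeta/\underline\zeta+X)(\underline\zeta I+A'),$$

and we may take $\omega=\pi(1+X\underline\zeta/\zeta)$. For a constant $\eta\in(0,1]$, define

$$\Phi=\Delta(A')+\eta\,(\underline\zeta/\zeta)\,\Delta(A).$$

Then $\omega\Delta(A')\le\pi\Phi/\eta$. The two parts of Lemma 5.1 give

$$\Phi_+\le\big[(1+\eta)(\gamma+C\omega)+C\eta(1+\omega)\big]\Delta(A').$$

Fix $\eta$ so small that $\gamma'=(1+\eta)\gamma+C\eta<1$. Then

$$\Phi_+\le(\gamma'+C\pi)\Phi\le e^{\gamma'-1+C\pi}\,\Phi. \tag{24}$$

We have $\Phi_{k+1}\ge1$, $\Phi_{m+1}\le2\Delta(A_{m+1})$ and $\Delta(A_1)=1$. Thus (23) and (24) imply, for $k\ge m$,

$$C\sum_{i\le k}\pi_i\ge(1-\gamma')(k-m)-m\log(C\kappa)-\log2 .$$

The assertion now follows from (22). For $k<m$ it is trivial, once $c_2\log2\ge1$. ∎

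Thus VAR2 reduces $f-f^\star$ by a factor $\varepsilon$ within $O(\kappa\log(1/\varepsilon)+m\log(2\kappa))$ iterations. Under Assumption 2.2, Theorems 3.1 and 4.1 show that the coefficient $\kappa$ of $\log(1/\varepsilon)$ has the best possible order for every $m$, and that no other product-form update lowers it.

For $m\ge2$, our examples rely on a specially arranged start. We do not know whether the slow rate then occurs on exact quadratics from the standard start. The lower bounds also leave open the constant choices $\varrho\ge1$ and $\varrho=(1-\mu)/(2-\mu)$.
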